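# MixTilt: The Minimax Regret of Contextual Bandits with Human Oversight

Claude

*Autonomous unpublished manuscript*

**Keywords:** human-in-the-loop contextual bandit, minimax regret, Boltzmann-rational expert

## Summary

A learner faces $T$ rounds of a $d$-dimensional linear contextual bandit with $K$ actions. It may hand any round to a Boltzmann expert of rationality $\alpha$, at an expected cost of at most $c$. Su et al. (2025) bound the regret of their algorithm MixUCB by $O((cd^2T^2)^{1/3})$. We lower this, up to logarithmic factors, to

$$\Phi(c)=\min\Big\{cT,\ \ (cd^2T)^{1/3}+\min\Big\{\frac T\alpha,\ \Big(\frac{cKdT^2}{\alpha^2}\Big)^{1/3}\Big\}\Big\}.\tag{1}$$

We also prove a lower bound that identifies $\min\{\sqrt{dT},\Phi(c)\}$ as the minimax rate.

## Contribution(s)

1. We give an algorithm, **MixTilt**, that attains (1) against adaptive contexts and needs only the actions of the expert.
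   *Context:* The MixUCB bound is a weighted geometric mean of the bounds for never querying and always querying. Ours can be polynomially smaller than both.
2. We prove a lower bound that matches in $T,d,K,\alpha$ and the price of a query, up to logarithmic factors.
   *Context:* It needs $K\ge3$, $d\gtrsim\log T$ and a condition on the feature norm, and it uses contexts fixed in advance.
3. We show that the optimal rate is out of reach for learners that ignore rewards, and for learners whose autonomous actions are all safe.
   *Context:* MixTilt does not have the per-action safety guarantee of MixUCB. Once $\alpha,d\gtrsim\log T$, such a guarantee forces $\Omega(T)$ queries.

## Abstract

We determine, up to logarithmic factors, the minimax regret of linear contextual bandits that can defer to a Boltzmann-rational expert. With free queries and a fixed number $K\ge3$ of actions, the rate passes through four regimes as the rationality $\alpha$ grows: $\sqrt{dT}$, $(dT^2)^{1/3}/\alpha$, $(d^2T/\alpha)^{1/3}$ and $T/\alpha$. The earlier guarantee for this model is of order $(d^2T^2/\alpha)^{1/3}$. Our algorithm merges rewards and expert actions into one log-concave distribution, tilted toward the parameters under which the learner's own proposals were poor.

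## 1 Introduction

A learner that can call on a human has two sources of information. Rewards are noisy, and collecting them means trying actions that may be bad. The choices of a skilled human reflect very small differences in value. However, each request takes effort and risks a human error, and a skilled human reveals almost nothing about how bad a rejected action is.

Su et al. (2025) modelled this situation and proposed MixUCB. Their main result (Theorem 2 there) assumes valid confidence sets of squared radius $O(d\log T)$ and gives regret of order

$$(cd^2T^2)^{1/3}=(d\sqrt T)^{2/3}\,(cT)^{1/3}.$$

Here $d\sqrt T$ is the bound for LinUCB and $cT$ is the bound for always deferring. The result therefore leaves open whether a mixed strategy can beat the better of these two in the worst case.

We show that it can, and we find by how much. Suppose that $K$ is fixed, $d$ is polylogarithmic, queries are free and $\alpha=\sqrt T$. Both pure strategies and the MixUCB bound then give about $T^{1/2}$. Learning from the expert alone cannot beat $T^{1/4}$. The minimax regret is $T^{1/6}$.

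The paper has three parts: (1) an algorithm with cost $\tilde O(\Phi(c))$, which needs no assumption on confidence sets; (2) a matching lower bound; (3) lower bounds for learners that ignore rewards or insist on per-action safety.

## 2 Related Work

**Contextual bandits** Without an expert, regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and $\tilde O(\sqrt{KdT})$ (Foster & Rakhlin, 2020) are attainable for adaptive contexts. For contexts fixed in advance the rate is $\tilde\Theta(\sqrt{dT})$ (Chu et al., 2011). Jin (2026) shows that the adaptive rate is $\tilde\Theta(K^{1/4}\sqrt{dT})$ when $K\le d$ and $T\ge d^2$. We borrow the quadratic exploration bonus studied by Jun et al. (2017) and Oh & Lee (2026).

**Selective sampling and costly queries** Querying at random times goes back at least to label-efficient prediction (Cesa-Bianchi et al., 2005). Sekhari et al. (2023) learn from noisy experts. Their bounds depend inversely on a curvature constant of the link, which for a Boltzmann expert can be exponentially small in $\alpha$. Bacchiocchi et al. (2026) give tight rates for non-contextual bandits with a perfect best-action oracle.

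**Learning from demonstrations** Hao et al. (2023) study offline demonstrations from a softmax expert. In online inverse optimization the expert's action is seen for free in every round (Gollapudi et al., 2021; Sakaue, 2026). Our use of a centroid and Grünbaum's inequality follows Gollapudi et al. Rewarding hypotheses that disagree with the learner's action is the idea behind feel-good sampling (Zhang, 2022; Li et al., 2024) and the update of Joshi et al. (2025). The Hellinger analysis of tempered likelihoods is also standard (Zhang, 2006). We add a tilt that preserves log-concavity, and an inequality (Lemma 4) that turns large gaps into information with only logarithmic dependence on $K$.

**Learning with abstention** Per-action safety resembles the KWIK requirement of Li et al. (2011). Nearly orthogonal vectors, which drive our second lower bound, were used for logistic bandits by Dong et al. (2019).

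## 3 Problem Formulation

### 3.1 Contextual Bandit

In round $t\le T$ the learner sees a context $x_t$, which gives each of $K\ge2$ actions a feature $\phi(x_t,a)\in\mathbb R^d$. Within a round we abbreviate this to $\phi_a$. Contexts are *adaptive* if they may depend on the past, and *oblivious* if they are fixed in advance.

**Assumption 1.** *Rewards lie in $[0,1]$ and have conditional mean $\langle\theta^*,\phi_a\rangle$. Moreover $\|\theta^*\|_2\le1$ and $\|\phi_a\|_2\le L$, where $L\ge1$.*

The gap of action $a$ under a parameter $\theta$ is $g_\theta(a)=\max_{a'}\langle\theta,\phi_{a'}-\phi_a\rangle$. We write $g_*=g_{\theta^*}$ and let $a^*$ be an optimal action. The regret $\mathrm{Reg}(T)$ is the expected sum of the true gaps of the executed actions, including those chosen by the expert.

### 3.2 Expert Feedback

The learner either acts autonomously ($Z_t=0$) and sees its reward, or queries ($Z_t=1$). After a query the expert executes $\tilde a_t\sim p_*=p_{\theta^*}$, where

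$$p_\theta(a)\propto\exp(\alpha\langle\theta,\phi_a\rangle)$$

and $\alpha\ge1$ is known. *Type-I* feedback reveals only $\tilde a_t$. *Type-II* feedback also reveals its reward.

Let $c(\alpha)$ be the supremum over contexts of the expert's expected gap. A query may also carry a price $\kappa\in[0,1]$. With $Q=\sum_tZ_t$, the objective is

$$\mathrm{Cost}(T)=\mathrm{Reg}(T)+\kappa\,\mathbb EQ,$$

which is the regret when $\kappa=0$.

Throughout, $\iota=\ln(25dKL\alpha T)$ and $C$ denotes absolute constants. Tildes on $O,\Omega,\Theta$ hide powers of $\iota$.

## 4 Human-in-the-loop Learning with a Tilted Posterior

MixTilt maintains a distribution $\mu_t$ over parameters. Let $\sigma_t(v)$ be the standard deviation of $\langle\theta,v\rangle$ under $\mu_t$. We call $m$ a *center* of $\mu_t$ if

$$|\langle m-\mathbb E_{\mu_t}\theta,\,v\rangle|\le\sigma_t(v)/20\quad\text{for all }v.$$

The mean itself is a center.

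> **Algorithm 1** MixTilt (Type-I and II feedback)
>
> **Input:** query rate $q\in(0,1/2]$ and scale $\Lambda\in(0,\alpha/\iota]$.
>
> Set $\lambda=\Lambda/(4000\iota)$, $\mu_1=\mathcal N(0,I)$ and $V_1=I$. For $t=1,\dots,T$:
>
> 1. Take a center $m$ of $\mu_t$. Put $u_a=\langle m,\phi_a\rangle$ and $w_a=\|\phi_a\|_{V_t^{-1}}$.
> 2. Let $\hat a\in\arg\max_a u_a$ and $b\in\arg\max_a(u_a+2\Lambda w_a^2)$.
> 3. Propose $a_t=\hat a$ if $w_b\le\min\{1,1/\Lambda\}$, and $a_t=b$ otherwise.
> 4. If $w_b>1$, set $Z_t=0$. Otherwise draw $Z_t\sim\mathrm{Bernoulli}(q)$.
> 5. If $Z_t=0$, play $a_t$ and observe $r_t$. Set $V_{t+1}=V_t+\phi_{a_t}\phi_{a_t}^\top$ and $\psi_t(\theta)=\exp(-(r_t-\langle\theta,\phi_{a_t}\rangle)^2/2)$.
> 6. If $Z_t=1$, observe $\tilde a_t$. Set $V_{t+1}=V_t$ and $\psi_t(\theta)=p_\theta(\tilde a_t)^{1/2}\,p_\theta(a_t)^{-\lambda/\alpha}$.
> 7. Set $\mu_{t+1}\propto\psi_t\,\mu_t$.

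The learner uses rewards to reach a coarse precision $1/\Lambda$ and then acts greedily. Occasional queries correct the errors that remain.

### 4.1 Constructing the Posterior

In step 6, the first factor is a tempered likelihood. The second favors parameters under which the proposal $a_t$ has a large gap. On its own the second factor is log-convex, but together they give

$$-\ln\psi_t(\theta)=\Big(\frac12-\frac\lambda\alpha\Big)\ln\sum_ae^{\alpha\langle\theta,\phi_a\rangle}+(\text{linear in }\theta),$$

which is convex. Hence

$$\mu_t\text{ has a density }e^{-U_t}\text{ with }\nabla^2U_t\succeq V_t.\tag{2}$$

The algorithm uses $\mu_t$ only through a center. By Markov's inequality, the average of $N$ independent samples is a center with probability at least $1-400d/N$. Polynomial-time log-concave samplers (Lovász & Vempala, 2007) can therefore implement step 1 with high probability.

### 4.2 Theoretical Results

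Proofs not given here are in Section 7. We begin with the cost of the expert's errors.

**Lemma 1** (Expert gap). *For all $\theta$ and $a$,*

$$g_\theta(a)\le-\alpha^{-1}\ln p_\theta(a)\le g_\theta(a)+\alpha^{-1}\ln K.$$

*Moreover, $c(\alpha)\le\min\{1,\alpha^{-1}\ln K\}$.*

The order $1/\alpha$ is exact: two actions with means $1$ and $1-1/\alpha$ give expected gap $1/((1+e)\alpha)$. So the exponentially small bound on $c(\alpha)$ in Lemma 2 of the MixUCB manuscript does not hold for general contexts. Our upper bounds accept any valid bound on $c(\alpha)$, so this does not affect the comparison.

**Proposition 1** (MixTilt regret and queries). *Under Assumption 1 and adaptive contexts, Algorithm 1 satisfies $\mathbb EQ\le qT$ and*

$$\mathrm{Reg}(T)\le c(\alpha)qT+C\iota^2\Big(\frac d{q\Lambda}+d+d\Lambda\Big)+C\iota^3\,T\min\Big\{\frac1\alpha,\frac{K\Lambda}{\alpha^2}\Big\}.\tag{3}$$

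Tuning $q$ and $\Lambda$ gives the improved guarantee.

**Theorem 1** (Upper bound). *Let Assumption 1 hold, and let $c\in(0,2]$ be a known number with $c\ge\kappa+c(\alpha)$. With Type-I feedback and adaptive contexts, either always querying or Algorithm 1 achieves*

$$\mathrm{Cost}(T)\le C\iota^3\,\Phi(c).$$

*The choice and the tuning depend only on $(T,d,K,L,\alpha,c)$.*

*Proof.* Always querying costs at most $cT$. For the other two bounds in (1), take $\bar d=d+KT/\alpha^2$ or $\bar d=d$, and put $R=(cdT\bar d)^{1/3}$. It suffices to achieve cost $C\iota^3R$ in the first case and $C\iota^3(R+T/\alpha)$ in the second.

If $R\ge cT$, always query. Otherwise $(cT)^2>d\bar d\ge d^2$, so $R\ge d$. Run Algorithm 1 with

$$q=\frac R{2cT},\qquad\Lambda=\min\Big\{\frac R{\bar d},\frac\alpha\iota\Big\}.$$

Then $cqT\le R$, $\bar d\Lambda\le R$ and

$$\frac d{q\Lambda}\le2R+2\iota\,\frac{cdT}{\alpha R}.$$

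In the first case $\alpha^3\bar d^2\ge4\alpha dKT\ge cdT$, which gives $cdT/(\alpha R)\le R$. In the second case $R\ge d$ gives $cdT/(\alpha R)\le2T/\alpha$. Now apply (3), bounding its minimum by $K\Lambda/\alpha^2$ in the first case and by $1/\alpha$ in the second. □

The next theorem shows that the only further gain comes from ignoring a weak expert altogether. Put

$$c_0=\kappa+1/\alpha,\qquad k=\lceil64\ln(2T)\rceil,\qquad\Psi=\min\{\sqrt{dT},\Phi(c_0)\}.$$

**Theorem 2** (Minimax rate). *Let $K\ge3$ and $T\ge d>k$. Suppose that $L\ge\sqrt d$ or $c_0T\ge d^{5/2}$. For every learner with Type-II feedback, some instance with oblivious contexts and Bernoulli rewards satisfies Assumption 1 and gives*

$$\mathrm{Cost}(T)\ge\Psi/(Ck^{3/2}).$$

*Under either type of feedback, the minimax cost for oblivious contexts is $\tilde\Theta(\Psi)$. The same holds for adaptive contexts if $K$ is bounded or $\Phi(c_0)\le\sqrt{dT}$.*

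Finally, we consider two restricted kinds of learner.

**Proposition 2** (Ignoring rewards). *Let $K\ge3$, $T\ge d>k$, $L\ge\sqrt d$ and $\alpha\ge16\ln(2T)$. A learner whose decisions do not depend on observed rewards has worst-case cost $\tilde\Omega(\min\{c_0T,\sqrt{c_0dT}\})$.*

**Proposition 3** (Per-action safety). *Let $K\ge3$, $d>k$ and $\alpha\ge16\ln(2T)$. Suppose that on every instance, with probability at least $0.9$, all autonomous actions of a learner have gap below $1/8$. Then on some instance $\mathbb EQ\ge0.3T$ and $\mathrm{Cost}(T)\ge c_0T/110$, even with Type-II feedback.*

In this range, a safe learner is essentially no better in the worst case than one that always defers. In particular, the safety guarantee and the $\tilde O(d^2/\Delta^2)$ query bound of MixUCB at threshold $\Delta$ cannot both hold uniformly in $\alpha$.

## 5 Comparison with Baselines

Our comparison is between bounds; we report no experiments. For any $c$,

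$$\Phi(c)\le(cd^2T^2)^{1/3}\Big[T^{-1/3}+\Big(\frac K{d\alpha^2}\Big)^{1/3}\Big],$$

so the bracket bounds the ratio of our rate to that of MixUCB. Table 1 specializes Theorem 2 to free queries.

| Rationality | Better of never and always querying | Minimax regret |
|---|---|---|
| $1\le\alpha\le(T/d)^{1/6}$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| $(T/d)^{1/6}\le\alpha\le(T/d)^{1/2}$ | $\sqrt{dT}$ | $(dT^2)^{1/3}/\alpha$ |
| $(T/d)^{1/2}\le\alpha\le T/d$ | $T/\alpha$ | $(d^2T/\alpha)^{1/3}$ |
| $\alpha\ge T/d$ | $T/\alpha$ | $T/\alpha$ |

*Table 1: Rates up to logarithmic factors, for fixed $K\ge3$ and $\kappa=0$. The MixUCB bound is $(d^2T^2/\alpha)^{1/3}$ in every row.*

The expert starts to help at $\alpha\approx(T/d)^{1/6}$. The MixUCB bound reaches $\sqrt{dT}$ only at $\alpha\approx\sqrt{dT}$.

## 6 Conclusion

Mixing rewards with expert actions gives a polynomial gain over either source alone, and Theorem 2 gives the size of that gain. Our lower bound does not cover $K=2$ or dimensions below $\log T$. For adaptive contexts with large $K$, the rate remains open when $\Phi(c_0)>\sqrt{dT}$. We have also assumed that $\alpha$ is known.

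# Supplementary Materials

## 7 Main Proofs

*Proof of Lemma 1.* We have $p_\theta(a)=e^{-\alpha g_\theta(a)}/\sum_{a'}e^{-\alpha g_\theta(a')}$, and the denominator lies in $[1,K]$. This gives the two inequalities. Averaging the left one over $a\sim p_*$ bounds the expert's expected gap by $\alpha^{-1}$ times the entropy of $p_*$, which is at most $\ln K$. True gaps are at most $1$. □

### 7.1 One Round of MixTilt

Fix a round and condition on the past, the context and the center $m$. Drop the index $t$ from $\mu,V,\sigma$. In this subsection, expectations are over $\theta\sim\mu$.

**Lemma 2** (Marginals). *For $v\in\mathbb R^d$ and $Y=\langle\theta-m,v\rangle$:*

(a) $\mathbb Ee^Y\le2\exp(\|v\|_{V^{-1}}^2)$;

(b) $\mu(Y\le-\sigma(v)/20)\ge1/4$;

(c) $\mu(Y>s\,\sigma(v))\le e^{2-s}$ *for all $s\ge0$.*

*Proof.* The case $v=0$ is trivial. Otherwise let $X=\langle\theta-\mathbb E\theta,v\rangle$ and $\sigma=\sigma(v)$, so that $|Y-X|\le\sigma/20$.

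The Brascamp–Lieb (1976) inequality says that a density $e^{-U}$ with $\nabla^2U\succeq V$ has covariance at most $V^{-1}$. By (2), it applies to $\mu$ and to every exponential tilt of $\mu$. So the second derivative of $s\mapsto\ln\mathbb Ee^{sX}$ is at most $\|v\|^2_{V^{-1}}$ everywhere. Hence $\ln\mathbb Ee^Y\le\|v\|_{V^{-1}}^2/2+\|v\|_{V^{-1}}/20$, which implies (a).

The variable $X$ is centered and log-concave. Such a variable satisfies $\Pr(X\le0)\ge1/e$, has density at most $1/\sigma$, and satisfies $\Pr(|X|>s\sigma)\le e^{1-s}$ (Lovász & Vempala, 2007, Section 5). The first two facts give $\Pr(X\le-\sigma/10)\ge1/e-1/10>1/4$, which proves (b). The third proves (c). □

The quadratic bonus controls the gap of the proposal under $\mu$.

**Lemma 3** (Gap of the proposal). $\ \mathbb E\exp(\Lambda g_\theta(a_t))\le2K\exp(4\Lambda^2w_b^2)$.

*Proof.* Both possible proposals satisfy $u_{a_t}\ge u_b$. Since $b$ maximizes $u_a+2\Lambda w_a^2$, they also satisfy $w_{a_t}\le w_b$. For each action $a$, Lemma 2(a) gives

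$$\mathbb Ee^{\Lambda\langle\theta,\phi_a-\phi_{a_t}\rangle}\le2\exp\big(\Lambda(u_a+2\Lambda w_a^2-u_{a_t})+2\Lambda^2w_{a_t}^2\big)\le2\exp(4\Lambda^2w_b^2).$$

Sum over $a$. □

Define the Hellinger distance by

$$H^2(p,p')=\tfrac12\sum_a\big(\sqrt{p(a)}-\sqrt{p'(a)}\big)^2=1-\sum_a\sqrt{p(a)p'(a)}.$$

It is a metric, and total variation satisfies $\mathrm{TV}\le\sqrt2H$. Put

$$H_\theta=H(p_\theta,p_*),\qquad h^2=\mathbb EH_\theta^2,\qquad\tau=21\iota^2/\alpha.$$

The next lemma is the key use of log-concavity. If $\mu$ gives weight to the greedy action being far from optimal, then the expert's choice is informative.

**Lemma 4** (Large gaps are informative). $\ \mu(g_\theta(\hat a)>\tau)\le200h^2+1/T$.

*Proof.* Let $X_a(\theta)=\langle\theta,\phi_a-\phi_{\hat a}\rangle$. Since $\hat a$ is greedy, $X_a(\theta)\le\langle\theta-m,\phi_a-\phi_{\hat a}\rangle$. Call $a$ *wide* if $\sigma(\phi_a-\phi_{\hat a})\ge20\iota/\alpha$, and *narrow* otherwise.

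Let $S$ be the set of $\theta$ such that $g_\theta(\hat a)>\tau$ and $X_a(\theta)\le20\iota^2/\alpha$ for every narrow $a$. By Lemma 2(c),

$$\mu(g_\theta(\hat a)>\tau)\le\mu(S)+Ke^{2-\iota}\le\mu(S)+1/T.$$

Fix $\theta\in S$. A narrow action has $g_\theta(a)=g_\theta(\hat a)-X_a(\theta)\ge\iota/\alpha$, so $p_\theta(a)\le e^{-\iota}$. Since $Ke^{-\iota}\le1/25$, the wide actions have $p_\theta$-mass at least $24/25$.

Now draw $\theta'\sim\mu$ and let $J=\{a:p_{\theta'}(a)\le e^{-\iota}\}$. By Lemma 2(b), each wide action has $X_a(\theta')\le-\iota/\alpha$ with probability at least $1/4$, and it then belongs to $J$. Therefore

$$\mathbb E_{\theta'}\mathrm{TV}(p_\theta,p_{\theta'})\ge\mathbb E_{\theta'}[p_\theta(J)-p_{\theta'}(J)]\ge\frac14\cdot\frac{24}{25}-\frac1{25}=\frac15.$$

By Jensen's inequality, $\mathbb E_{\theta'}H^2(p_\theta,p_{\theta'})\ge1/50$. Integrate over $\theta\in S$ and use $H^2(p_\theta,p_{\theta'})\le2H_\theta^2+2H_{\theta'}^2$. This gives $\mu(S)/50\le4h^2$. □

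Let $A_t$ be the mean of $\psi_t(\theta)/\psi_t(\theta^*)$ in the event of a query, over independent $\theta\sim\mu$ and $\tilde a_t\sim p_*$. Since $p_*(a_t)=p_*(a^*)e^{-\alpha g_*(a_t)}$,

$$A_t=e^{-\lambda g_*(a_t)}\,\mathbb E\big[(1-H_\theta^2)\,e^{\lambda D_\theta}\big],\qquad D_\theta=\frac1\alpha\ln\frac{p_*(a^*)}{p_\theta(a_t)}.\tag{4}$$

By Lemma 1,

$$D_\theta\le g_\theta(a_t)+\alpha^{-1}\ln K.\tag{5}$$

Call a round *exploring* if $1/\Lambda<w_b\le1$, and *greedy* if $w_b\le\min\{1,1/\Lambda\}$. Queries occur only in these two kinds of round.

**Lemma 5** (Effect of a query). *In an exploring round,*

$$\ln A_t\le-\lambda g_*(a_t)+2\iota\lambda\Lambda w_b^2.$$

*In a greedy round,*

$$\ln A_t\le-\lambda g_*(a_t)+\min\{4\lambda\tau,\ 2312K\lambda^2\tau^2\}+2/T.$$

*Proof.* **Case 1: exploring round.** By (4), (5), Jensen's inequality and Lemma 3,

$$\ln A_t+\lambda g_*(a_t)\le\frac{\lambda\ln K}\alpha+\frac\lambda\Lambda\big(\ln(2K)+4\Lambda^2w_b^2\big).$$

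The claim follows from $1/\alpha\le1/\Lambda\le\Lambda w_b^2$ and $\ln K+\ln(2K)+4\le2\iota$.

**Case 2: greedy round.** Here $a_t=\hat a$. Since $0\le1-H_\theta^2\le1$,

$$\mathbb E\big[(1-H_\theta^2)e^{\lambda D_\theta}\big]\le1-h^2+\mathbb E\big(e^{\lambda D_\theta}-1\big)_+.\tag{6}$$

Write $g=g_\theta(\hat a)$. We bound the last expectation on three sets that cover $\mathbb R^d$.

*The set $g>4\iota/\Lambda$.* By (5), $e^{\lambda D_\theta}\le2e^{\Lambda g/2}\le2e^{-2\iota}e^{\Lambda g}$ on this set. By Lemma 3, it contributes at most $4Ke^{4-2\iota}\le1/T$.

*The set $\tau<g\le4\iota/\Lambda$.* Here $\lambda D_\theta\le5\iota\lambda/\Lambda=1/800$, so $e^{\lambda D_\theta}-1\le1/400$. By Lemma 4, this set contributes at most $h^2/2+1/T$.

*The set $g\le\tau$.* Here $D_\theta\le2\tau$. Since $2\lambda\tau\le1$ and $2\tau\ge1/\alpha$,

$$\big(e^{\lambda D_\theta}-1\big)_+\le2\lambda(D_\theta)_+\le4\lambda\tau\min\{1,\alpha(D_\theta)_+\}.\tag{7}$$

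Let $s=\sqrt{p_*(a^*)}-\sqrt{p_*(\hat a)}\ge0$. We claim that $s\le4h$, which is trivial if $a^*=\hat a$. Otherwise, by Lemma 2(b), a draw $\theta'\sim\mu$ has $p_{\theta'}(a^*)\le p_{\theta'}(\hat a)$ with probability at least $1/4$. For such $\theta'$,

$$s\le\Big|\sqrt{p_*(a^*)}-\sqrt{p_{\theta'}(a^*)}\Big|+\Big|\sqrt{p_{\theta'}(\hat a)}-\sqrt{p_*(\hat a)}\Big|\le2H_{\theta'}.$$

Thus $h^2\ge s^2/16$, as claimed.

Because $p_*(a^*)\ge1/K$, every $\theta$ satisfies

$$1-e^{-\alpha D_\theta/2}=\frac{\sqrt{p_*(a^*)}-\sqrt{p_\theta(\hat a)}}{\sqrt{p_*(a^*)}}\le\sqrt K\,\big(4h+\sqrt2H_\theta\big).$$

For $x\ge0$ we have $\min\{1,x\}\le3(1-e^{-x/2})$. Hence $\mathbb E\min\{1,\alpha(D_\theta)_+\}\le17\sqrt Kh$. By (7), the third set contributes at most $4\lambda\tau\min\{1,17\sqrt Kh\}$.

Altogether, (6) is at most

$$1-h^2/2+4\lambda\tau\min\{1,17\sqrt Kh\}+2/T.$$

To finish, use $68\lambda\tau\sqrt Kh-h^2/2\le2312K\lambda^2\tau^2$ and $\ln(1+x)\le x$ in (4). □

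### 7.2 Proof of Proposition 1

The bound $\mathbb EQ\le qT$ is immediate, so query rounds contribute at most $c(\alpha)qT$ to the regret. The other rounds contribute at most $\mathbb E\sum_tg_*(a_t)$. To bound this sum, define

$$W_t=\int\prod_{s<t}\frac{\psi_s(\theta)}{\psi_s(\theta^*)}\,\mu_1(d\theta).$$

Then $W_1=1$ and $W_{t+1}/W_t=\mathbb E_{\mu_t}[\psi_t(\theta)/\psi_t(\theta^*)]$.

**Lower bound on the potential.** Let $\delta=1/(\alpha LT)$ and suppose $\|\theta-\theta^*\|_2\le\delta$. In a query round, $\ln\psi_s$ is $2\alpha L$-Lipschitz. In an autonomous round,

$$\ln\frac{\psi_s(\theta)}{\psi_s(\theta^*)}=\xi\zeta-\frac{\zeta^2}2,\qquad\xi=r_s-\langle\theta^*,\phi_{a_s}\rangle,\quad\zeta=\langle\theta-\theta^*,\phi_{a_s}\rangle,\tag{8}$$

with $|\xi|\le1$ and $|\zeta|\le1/T$. In both cases the log-ratio is at least $-2/T$.

This ball contains a cube of side $2\delta/\sqrt d$, on which the density of $\mu_1$ is at least $(2\pi)^{-d/2}e^{-2}$. Therefore, for all $t\le T+1$,

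$$\ln W_t\ge-4-d\iota.\tag{9}$$

The integrand defining $W_t$ grows at most exponentially in $\|\theta\|_2$, uniformly over histories. So $W_t$ is also bounded above, and the expectations below are finite.

**Drift of the potential.** Given $Z_t=0$, Hoeffding's lemma and (8) give $\mathbb E_{r_t}[\psi_t(\theta)/\psi_t(\theta^*)]\le1$ for every $\theta$. By Jensen's inequality, the conditional mean of $\ln(W_{t+1}/W_t)$ is then at most $0$. Given $Z_t=1$, it is at most $\ln A_t$.

Let $\mathcal T$ be the set of exploring and greedy rounds. Summing over $t$ and using (9),

$$-4-d\iota\le q\,\mathbb E\sum_{t\in\mathcal T}\ln A_t.$$

Lemma 5 then gives

$$\mathbb E\sum_{t\in\mathcal T}g_*(a_t)\le\frac{6+d\iota}{q\lambda}+2\iota\Lambda\,\mathbb E\!\!\sum_{t\text{ exploring}}\!\!w_{a_t}^2+T\min\{4\tau,2312K\lambda\tau^2\}.\tag{10}$$

**Sum of the widths.** The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives

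$$\sum_{t:Z_t=0}\min\{1,w_{a_t}^2\}\le2d\ln(1+TL^2/d)\le4d\iota.\tag{11}$$

Rounds outside $\mathcal T$ are autonomous and have $w_{a_t}>1$. So there are at most $4d\iota$ of them, each with gap at most $1$. An exploring round has $w_{a_t}\le1$ and is autonomous with conditional probability at least $1/2$. So the expected sum of squared widths in (10) is at most $8d\iota$.

Substituting $\lambda=\Lambda/(4000\iota)$ and $\tau=21\iota^2/\alpha$ proves (3). □

### 7.3 Hard Instances

**Blocks.** Take $B$ consecutive blocks of $n=\lfloor T/B\rfloor$ rounds. Block $j$ has its own group of coordinates and its own parameter $y_j$, with $\|y_j\|_2\le1$. Set

$$\theta^*=\Big(\frac1{\sqrt2},\frac{y_1}{\sqrt{2B}},\dots,\frac{y_B}{\sqrt{2B}},0,\dots,0\Big).$$

Actions in block $j$ will have means $\nu+\varepsilon\langle y_j,v\rangle$, with known $\nu\in[0,1/2]$, $\varepsilon\in[0,1/4]$ and unit vector $v$. The corresponding feature has $\sqrt2\,\nu$ in the first coordinate and $\sqrt{2B}\,\varepsilon v$ in group $j$. Thus

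$$\|\phi\|_2^2\le\tfrac12+2B\varepsilon^2\le d.\tag{12}$$

Rewards are Bernoulli, and unused rounds have zero features.

We draw the $y_j$ independently from one prior. The history before block $j$ is then independent of $y_j$ and acts as internal randomness of the learner. So the worst-case total cost is at least $B$ times the smallest Bayes cost of a single block.

**Actions.** Every used round offers three kinds of action:

- one *candidate*, whose mean depends on the block's parameter $y$;
- $\lceil(K-1)/2\rceil$ *defaults*, with mean $1/2$;
- $\lfloor(K-1)/2\rfloor\ge K/4$ *decoys*, with mean $1/2-1/(4\alpha)$.

Suppose the candidate's mean is at most $1/2+1/(4\alpha)$. Then the expert picks a decoy with probability at least $e^{-1/2}/4>1/8$. In such a round,

$$\text{a query has expected gap at least }\frac1{32\alpha}\text{ and expected cost at least }\frac{c_0}{32}.\tag{13}$$

Within a block, $Q$ counts queries and $N$ counts autonomous plays of the candidate.

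**Lemma 6** (A small gap). *For some prior on $y\in\{-1,1\}$, every learner has Bayes cost in a block at least*

$$\tfrac1{128}\min\big\{\sqrt n,\ n/\alpha,\ (c_0Kn^2/\alpha^2)^{1/3}\big\}.$$

*Proof.* Take $y$ uniform, and give the candidate mean $1/2+\varepsilon y$, where

$$\varepsilon=\tfrac1{32}\min\big\{n^{-1/2},\ 1/\alpha,\ (c_0K/(\alpha^2n))^{1/3}\big\}.$$

Subscripts $\pm$ refer to $y=\pm1$. It suffices to show $\mathrm{Cost}_++\mathrm{Cost}_-\ge\varepsilon n/2$. We may assume $\mathrm{Cost}_-\le\varepsilon n/2$, and then (13) gives $\mathbb E_-Q\le16\varepsilon n/c_0$.

A reward of the candidate has KL divergence at most $9\varepsilon^2$ between the two instances. Other rewards have divergence zero.

The two expert distributions differ by $2\alpha\varepsilon$ in one logit. Along the segment between them, the candidate's probability is at most $e^{1/2}/K\le2/K$, so it changes by at most $4\alpha\varepsilon/K$. The symmetrized KL divergence is the product of the logit change and the probability change, and hence at most $8\alpha^2\varepsilon^2/K$. By the chain rule,

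$$\mathrm{KL}(P_-\|P_+)\le9n\varepsilon^2+\frac{128\,\alpha^2\varepsilon^3n}{c_0K}<\frac12.$$

Pinsker's inequality gives $\mathbb E_+N-\mathbb E_-N\le n/2$. We have $\mathrm{Cost}_-\ge\varepsilon\,\mathbb E_-N$. By (13) and $\varepsilon\le1/(32\alpha)$, we also have $\mathrm{Cost}_+\ge\varepsilon(n-\mathbb E_+N)$. Adding these proves the claim. □

**A hidden phase.** In the second construction the candidate is good only during one unknown phase. Let $M,\ell\ge1$ be integers with $M\ell\le n$. Let $\varepsilon\le1/4$ satisfy $\alpha\varepsilon\ge4\ln(2T)$.

There are unit vectors $v_1,\dots,v_M\in\mathbb R^k$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $M^2e^{-k/32}<1$.

The block consists of $M$ phases of $\ell$ rounds. In phase $i$ the candidate has mean

$$1/2-\varepsilon/2+\varepsilon\langle y,v_i\rangle.$$

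The prior puts mass $1/2$ on $y=0$ and mass $1/(2M)$ on each $v_j$. Let $P_0$ and $P_j$ be the corresponding laws of these $M\ell$ rounds. Under $P_j$, the candidate has mean $1/2+\varepsilon/2$ in phase $j$. In every other case its mean lies in $[1/2-3\varepsilon/4,\,1/2-\varepsilon/4]$, and the expert picks it with probability at most $e^{-\alpha\varepsilon/4}\le1/(2T)$.

Let $P_0'$ and $P_j'$ be the laws obtained when the expert samples from the Boltzmann distribution restricted to defaults and decoys. This modified expert does not depend on $y$. Since $(1-1/(2T))^n\ge1/2$, comparing the probabilities of trajectories gives

$$\begin{aligned}P_0'(F)&\le2P_0(F)&&\text{for every event }F,\\ P_j'(F)&\le2P_j(F)&&\text{if on }F\text{ there is no query in phase }j.\end{aligned}\tag{14}$$

**Lemma 7** (A hidden phase). *Every learner has Bayes cost at least $\rho/2000$ in this block, where $\rho=\min\{c_0M,\varepsilon\ell,1/\varepsilon\}$. For learners that ignore rewards, the same holds with $\rho=\min\{c_0M,\varepsilon\ell\}$.*

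*Proof.* We may assume that the cost under $P_0$ is at most $\rho/1000$. Under $P_0$ the candidate has gap $\varepsilon/2$. By (13) and (14),

$$\mathbb E_0'Q\le0.064M,\qquad\mathbb E_0'N\le0.004\,\rho/\varepsilon\le0.004\,\ell.$$

Let $F_j$ be the event that phase $j$ has no query and $N\le\ell/2$. At most $Q$ phases contain a query, so Markov's inequality gives

$$\frac1M\sum_jP_0'(F_j)\ge1-0.064-0.008=0.928.$$

The laws $P_0'$ and $P_j'$ differ only in the rewards from autonomous plays of the candidate. The two means lie in $[1/4,3/4]$ and differ by at most $\varepsilon$. Using $\rho\le1/\varepsilon$,

$$\mathrm{KL}(P_0'\|P_j')\le6\varepsilon^2\,\mathbb E_0'N\le0.024.$$

Pinsker's inequality gives $P_j'(F_j)\ge P_0'(F_j)-0.11$. If the learner ignores rewards, then $P_j'(F_j)=P_0'(F_j)$, and the condition $\rho\le1/\varepsilon$ is not needed.

In either case, (14) gives $M^{-1}\sum_jP_j(F_j)\ge0.4$. On $F_j$, the learner plays a default or a decoy in at least $\ell/2$ rounds of phase $j$. Under $P_j$ each such play has gap at least $\varepsilon/2$. So the cost averaged over $j$ is at least $\varepsilon\ell/10\ge\rho/10$. □

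### 7.4 Proofs of Theorem 2 and Propositions 2 and 3

*Proof of Theorem 2.* **Lower bound.** Put $R_0=(c_0d^2T)^{1/3}$ and $R_1=(c_0KdT^2/\alpha^2)^{1/3}$. Then $\Psi\le\Psi_1+\Psi_2$, where

$$\Psi_1=\min\{\sqrt{dT},\,T/\alpha,\,R_1\},\qquad\Psi_2=\min\{c_0T,\,R_0\}.$$

Lemma 6 with $B=d-1$ gives worst-case cost at least $\Psi_1/C$. It remains to obtain $\Psi_2/(Ck^{3/2})$.

Take $B=\lfloor(d-1)/k\rfloor\ge d/(4k)$, so that $n\ge k$. Let $z=\max\{1,(c_0n)^{1/3}\}$. Since $c_0\le2$ and $n\ge4$, we have $z^2\le n$.

*Case 1: $\alpha\ge16z\ln(2T)$.* Apply Lemma 7 with $\varepsilon=1/(4z)$, $\ell=\lceil z^2\rceil$ and $M=\lfloor n/\ell\rfloor\ge n/(4z^2)$. Then

$$\rho\ge\tfrac14\min\{c_0n/z^2,\,z\}\ge\tfrac14\min\{c_0n,\,(c_0n)^{1/3}\}.$$

Multiplying by $B$ and using $n\ge T/(2B)$ gives cost at least $\Psi_2/(Ck^{2/3})$.

*Case 2: $\alpha<16z\ln(2T)$.* Since $z\le\sqrt n\le\sqrt{4kT/d}$, we have $\alpha\le k^{3/2}\sqrt{T/d}$. Hence

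$$\frac T\alpha\ge\frac{\sqrt{dT}}{k^{3/2}},\qquad R_1=R_0\Big(\frac{KT}{d\alpha^2}\Big)^{1/3}\ge\frac{R_0}k.$$

Also $\sqrt{dT}\ge R_0/2$, because $T\ge d$. So $\Psi_1\ge\Psi_2/(2k^{3/2})$, and the bound from Lemma 6 suffices.

**Feature norms.** If $L\ge\sqrt d$, the instances are admissible by (12). Suppose instead that $c_0T\ge d^{5/2}$. In Lemma 6, $B\varepsilon^2\le B^2/(512T)\le1/4$. In Case 1, $z^3\ge c_0n\ge B^{3/2}/2$, so $B\varepsilon^2=B/(16z^2)\le1/4$. By (12), all features then have norm at most $1$.

**Upper bound.** By Lemma 1, Theorem 1 applies with $c=\kappa+\min\{1,\alpha^{-1}\ln K\}\le c_0\ln K$. It gives cost $\tilde O(\Phi(c_0))$ for adaptive contexts.

The term $\sqrt{dT}$ is attained without queries. For adaptive contexts and bounded $K$, SquareCB (Foster & Rakhlin, 2020) with an online linear regression oracle has regret $\tilde O(\sqrt{KdT})$.

For oblivious contexts and any $K$, SupLinUCB (Chu et al., 2011) has regret $\tilde O(\sqrt{dT})$. That result is stated for $L=1$, but the feature norm is needed only to count the rounds stored at each stage $s$. These rounds have gap $O(2^{-s})$ on the confidence event. They also satisfy $\|\phi\|_{V^{-1}}>2^{-s}/\beta$ for the design matrix $V$ of that stage, where $1\le\beta=O(\sqrt\iota)$. For any $L$, inequality (11) bounds their number by $\min\{T,4^{s+1}\beta^2d\iota\}$. So each of the $O(\log T)$ stages still contributes $\tilde O(\sqrt{dT})$. □

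*Proof of Proposition 2.* Take $B=\lfloor(d-1)/k\rfloor$, $\varepsilon=1/4$, $\ell=\lceil\sqrt{c_0n}\rceil$ and $M=\lfloor n/\ell\rfloor$. The second statement of Lemma 7 applies with $\rho\ge\frac14\min\{c_0n,\sqrt{c_0n}\}$. Multiply by $B$, and use $n\ge T/(2B)$ and $B\ge d/(4k)$. □

*Proof of Proposition 3.* Use the hidden-phase construction with $B=1$, $\varepsilon=1/4$, $\ell=1$ and $M=T$. By (12), the features have norm at most $1$.

Under $P_0$ the candidate has gap $1/8$. Safety and (14) therefore give $P_0'(N>0)\le0.2$.

Let $F_j$ be the event that round $j$ is autonomous and the candidate is not played autonomously in rounds $1,\dots,j$. The laws $P_0'$ and $P_j'$ agree until a reward of the candidate is seen, so $P_0'(F_j)=P_j'(F_j)$. Under $P_j$, the event $F_j$ includes an autonomous action with gap at least $1/8$. Safety and (14) give $P_j'(F_j)\le0.2$.

If $Z_j=0$, then $N>0$ or $F_j$ occurs. Hence $P_0'(Z_j=1)\ge0.6$, and (14) gives $P_0(Z_j=1)\ge0.3$. Summing over $j$ gives $\mathbb E_0Q\ge0.3T$, and (13) gives cost at least $c_0T/110$. □
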